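# Robust functional principal components for symmetric exchangeable scores without moments

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study a process in $L^2$ with a known finite number of principal components, whose standardized scores are symmetric and exchangeable but need not be elliptical or have any moments. We show that a small proportion $\varepsilon$ of outliers need do little more harm in this model than in the Gaussian one. An estimator that minimizes asymmetry recovers the centre with bias of order $\varepsilon$. It recovers a component with relative eigenvalue spacing $\kappa$ with bias of order $\varepsilon/\kappa$, up to a factor logarithmic in $\kappa$, provided that $\varepsilon$ is small compared with the relative spacings of that component and the preceding ones. The constants depend only on the marginal distribution of one score, and not on the number of components or the eigenvalues. No estimator improves on the order $\varepsilon/\kappa$, even for Gaussian processes. The proof rests on a dimension-free inequality showing that such scores cannot be nearly invariant under an oblique reflection. We do not provide a fast algorithm.

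*Some key words*: Breakdown point; Exchangeability; Heavy tail; Maximum bias; Minimum distance; Spherical principal component.

## 1. INTRODUCTION

The principal components of a stochastic process can be defined without a covariance function. Gervini (2008) did so by requiring only that the standardized component scores be symmetric and exchangeable. This model contains the elliptical processes of finite rank, but also processes with independent Cauchy scores, scores uniform on a cube, and all mixtures of these. He studied the spherical principal components of Locantore et al. (1999) in this model and found a weakness: their breakdown points are bounded by the spacings of a sequence of eigenvalues that sums to one. They are therefore very small for all but the first few components, and even for the first when many components matter.

How much of this weakness belongs to the estimator, and how much to the model? At a Gaussian process, the only lower bound on the bias that comes from confusing two rotated models involves the *relative* spacing of the eigenvalues, which can be far larger. It is not clear that this bound can be approached when nothing is known about the scores except a finite group of symmetries.

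Later work does not settle the question. Projection pursuit (Bali et al., 2011) and generalized spatial signs (Leyder et al., 2023) give other robust components. Error bounds that are free of the dimension have been obtained in three settings.

The first is ellipticity. Chen et al. (2018) estimate the scatter matrix with contamination error of order $\varepsilon$, and Novikov (2025) loses only a logarithm with a polynomial-time method in high dimensions. These results use full rotational symmetry, which independent non-Gaussian scores never have. The second is a moment assumption. With moments of order $q\ge4$, Abdalla & Zhivotovskiy (2022) obtain a contamination error of order $\varepsilon^{1-2/q}$ times the largest eigenvalue. The third is symmetry in known coordinates, under which Novikov et al. (2023) estimate a centre without moments. Here the coordinates are what must be estimated. Anderson et al. (2015) recover unknown axes for heavy-tailed data, but with independent scores, a moment of order greater than one and no contamination.

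In this article we show that the weakness belongs to the estimator. For finitely many symmetric exchangeable scores, with a tight marginal distribution not concentrated at zero, and for small enough $\varepsilon$, the Gaussian lower bound is attained up to the square root of a logarithm of the relative spacing. For geometrically or polynomially decreasing eigenvalues the bias has exactly the Gaussian order. As far as we know, no estimator of the components was previously known even to have a bias that tends to zero with $\varepsilon$, uniformly in the number of components, over this model.

The estimator follows a familiar principle. Minimizing asymmetry goes back to Schuster & Narvarte (1973), and the robustness of minimum distance functionals to Donoho & Liu (1988); see also Zhu et al. (2020). Tests of invariance under signed permutations and reflections are given by Fraiman et al. (2021) and Cholaquidis et al. (2026). What is new is the inequality in § 4, which converts approximate invariance into an error bound. We also show there that no such bound can be derived from low-dimensional projections, on which the arguments for depth estimators rely. All proofs are in the Appendix.

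## 2. THE MINIMUM-ASYMMETRY ESTIMATOR

Let $T$ be an interval, and let $P_0$ be the distribution on $L^2(T)$ of

$$X=\mu+\sum_{j=1}^p Z_j\lambda_j^{1/2}\phi_j,\qquad \lambda_1\ge\cdots\ge\lambda_p>0, \tag{1}$$

where $p\geq2$ is known and the $\phi_j$ are orthonormal. We assume that the distribution of $Z=(Z_1,\ldots,Z_p)^{\rm T}$ is unchanged by permutations and sign changes of its coordinates. This is model (8) of Gervini (2008). We also assume that

$${\rm pr}(|Z_1|\ge1)\ge1/2,\qquad {\rm pr}(|Z_1|>t)\le\tau(t)\quad(t>0), \tag{2}$$

for some function $\tau$ that tends to zero, however slowly. Every $Z$ with ${\rm pr}(Z_1=0)<1/2$ satisfies (2) after rescaling. Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ are positive, may change from line to line, and depend only on $\tau$. The estimator does not use $\tau$.

Call $\theta=(\mu,\phi_1,\ldots,\phi_p,\lambda_1,\ldots,\lambda_p)$ a frame. The scores of a curve $x$ in this frame are $z_j(x)=\lambda_j^{-1/2}\langle x-\mu,\phi_j\rangle$. For a signed permutation matrix $s$, put

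$$g_{\theta,s}(x)=\mu+\sum_{j=1}^p\{sz(x)\}_j\lambda_j^{1/2}\phi_j .$$

At the true frame, each of these maps preserves $P_0$.

To measure departures from invariance, let $\mathcal F$ be the class of functions

$$f(x)=\sum_{1\le j\le l\le p}\frac{u_{jl}(y_0,y_j,y_l)}{v_{jl}(y_0,y_j,y_l)},\qquad y_i=\langle x,h_i\rangle,$$

where $h_0,\ldots,h_p\in L^2(T)$, the $u_{jl}$ and $v_{jl}$ are polynomials of degree at most two, and $v_{jl}\ge1$. Define

$$D(P,Q)=\sup_{f\in\mathcal F,\ t\in\mathbb R}|P(f>t)-Q(f>t)|,$$

and use the same definition on $\mathbb R^p$. The distance $D$ is at most the total variation distance. It does not increase when the same continuous affine map is applied to $P$ and $Q$, because $\mathcal F$ is closed under composition with such maps.

The asymmetry of $P$ in the frame $\theta$ is

$$\Delta(\theta,P)=\max_s D(P,\,P\circ g_{\theta,s}^{-1}).$$

We estimate the frame by a minimizer $\hat\theta=(\hat\mu,\hat\phi_1,\ldots,\hat\phi_p,\hat\lambda_1,\ldots,\hat\lambda_p)$ of $\Delta(\theta,P)$. The $\hat\lambda_j$ are in decreasing order and are determined only up to a common factor. For an empirical measure the minimum is attained, since $\Delta$ takes finitely many values.

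If $D(P,P_0)\le\varepsilon$, the true frame has asymmetry at most $2\varepsilon$. Our results need only

$$D(P,P_0)\le\varepsilon,\qquad \Delta(\hat\theta,P)\le3\varepsilon. \tag{3}$$

They therefore apply to every minimizer, or every frame within $\varepsilon$ of the infimum, at every contaminated distribution $P=(1-\varepsilon)P_0+\varepsilon Q$. In particular, they bound the maximum bias.

## 3. ROBUSTNESS OF THE ESTIMATOR

Write

$$\kappa(x,y)=\frac{|x-y|}{(xy)^{1/2}},\qquad \omega(\varepsilon)=\varepsilon\{\log(e/\varepsilon)\}^{1/2}.$$

The first theorem makes no assumption about the spacings.

THEOREM 1. *Assume* (1), (2) *and* (3), *with* $0<\varepsilon\le c$.

(i) *The $\hat\phi_j$ span the same space as the $\phi_j$. This space contains $\hat\mu-\mu$, and*

$$\sum_{j=1}^p\lambda_j^{-1}\langle\hat\mu-\mu,\phi_j\rangle^2\le C\varepsilon^2 .$$

(ii) *After the $\hat\lambda_i$ are multiplied by a suitable common factor, we have for every $j$*

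$$\sum_{i=1}^p\langle\hat\phi_i,\phi_j\rangle^2\kappa(\hat\lambda_i,\lambda_j)^2\le C\omega(\varepsilon)^2,\qquad \sum_{i=1}^p\langle\hat\phi_j,\phi_i\rangle^2\kappa(\hat\lambda_j,\lambda_i)^2\le C\omega(\varepsilon)^2. \tag{4}$$

By (4), each $\phi_j$ lies within $C\omega(\varepsilon)/t$ of the span of those $\hat\phi_i$ with $\kappa(\hat\lambda_i,\lambda_j)\le t$, and the same holds with the roles reversed. Outliers can thus mix components whose eigenvalues have a ratio close to one, but they have little effect on any other pair. This is true of the last component as much as of the first.

For individual components, define

$$\kappa_j=\min_{l\ne j}\kappa(\lambda_j,\lambda_l),\qquad V_j=\sum_{l\neq j}\kappa(\lambda_j,\lambda_l)^{-2},\qquad \gamma_j=\min(1,\kappa_j),\qquad \ell_j=\{\log(e/\gamma_j)\}^{1/2},$$

and let $\angle(\phi,\psi)=\arccos|\langle\phi,\psi\rangle|$ for unit vectors $\phi$ and $\psi$.

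THEOREM 2. *Assume* (1), (2) *and* (3). *Let $k\le p$, suppose that $\kappa_1,\ldots,\kappa_k$ are positive, and let*

$$0<\varepsilon\le c\min_{j\le k}\gamma_j/\ell_j. \tag{5}$$

*Then, with the $\hat\lambda_j$ scaled as in Theorem* 1, *we have for every $j\le k$ that $|\log(\hat\lambda_j/\lambda_j)|\le C\omega(\varepsilon)$, $\angle(\hat\phi_j,\phi_j)\le1/4$ and*

$$\angle(\hat\phi_j,\phi_j)\le C\varepsilon\,\min\big(\ell_j/\kappa_j,\ V_j^{1/2}\big). \tag{6}$$

Letting $\varepsilon\to0$ shows that the estimator is Fisher consistent. The right-hand side of (5) is a lower bound for the breakdown point of each of the first $k$ components, and (6) is linear in $\varepsilon$.

For comparison we record the lower bound given by the two-point argument of He & Simpson (1993).

THEOREM 3. *Let $P_0$ in* (1) *be Gaussian, $\kappa_j>0$ and $0<\varepsilon<1$. There are a Gaussian $P_1$ with the same mean and eigenvalues, and a distribution $P$ that is an $\varepsilon$-contamination of both $P_0$ and $P_1$, with the following property. Any estimate computed from $P$ makes an angle of at least $\min(\varepsilon/\kappa_j,\pi/4)$ with the $j$th component of $P_0$ or with that of $P_1$. Similarly, no estimator of the centre has maximum bias below $\varepsilon\lambda_1^{1/2}$ at all translates of $P_0$.*

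Theorem 1(i) therefore has the best possible order. The bias bound (6) is within a factor $C\ell_j$ of the best possible. The factor $\ell_j$ can be dropped if $\kappa_j$ is bounded away from zero or if $V_j$ is of order $\kappa_j^{-2}$. No estimator can keep the error below $\pi/4$ once $\varepsilon\ge\kappa_j/2$, as the proof of Theorem 3 shows, so the range (5) is also optimal up to the logarithm. We do not know whether the logarithm is necessary.

The constants cannot be free of $\tau$. Take independent symmetric scores with $\log|Z_j|$ uniform on $[0,L]$. Interchanging $\phi_1$ and $\phi_2$ then moves $P_0$ by at most $L^{-1}\log(\lambda_1/\lambda_2)$ in total variation.

The results on the components extend to independent, identically distributed continuous scores that are not symmetric. It suffices to apply the estimator to the difference of two independent curves, which at most doubles $\varepsilon$.

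## 4. APPROXIMATE SYMMETRIES

A reflection of $\mathbb R^p$ is a matrix $r=I-2ab^{\rm T}$ with $\langle a,b\rangle=1$. It is orthogonal exactly when $a$ and $b$ are parallel. We measure its obliquity by

$$|a\wedge b|=\Big\{\sum_{j<l}(a_jb_l-a_lb_j)^2\Big\}^{1/2}=(|a|^2|b|^2-1)^{1/2},$$

where $|\cdot|$ is the Euclidean norm. For random vectors, $D$ denotes the distance between their distributions.

THEOREM 4. *Let the distribution of $Z$ be invariant under signed permutations, and assume* (2) *with $1/4$ in place of $1/2$. If $r=I-2ab^{\rm T}$ is a reflection and $D(rZ,Z)\le\varepsilon$, where $0<\varepsilon\le c$, then*

$$\max_{j,l}|a_jb_l-a_lb_j|\le C\varepsilon,\qquad |a\wedge b|\le C\omega(\varepsilon).$$

To see the connection with § 3, note that a frame of small asymmetry makes the orthogonal reflection in each $\hat\phi_i$ an approximate symmetry of the curves. In the true score coordinates, this reflection is oblique unless $\hat\phi_i$ is an eigenfunction.

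The proof has two stages. A product of $m$ copies of $r$ and any signed permutations is an approximate symmetry with error $m\varepsilon$. Such products must therefore stay bounded for $m$ up to order $1/\varepsilon$, and in three dimensions this forces $r$ to be orthogonal up to $O(\varepsilon)$. We then add one bounded test function for each pair of coordinates. The sum has a mean of order $|a\wedge b|^2$, but fluctuations only of order $|a\wedge b|$.

The resulting test is a nonlinear function of all $p$ scores. The next theorem shows that low-dimensional projections cannot replace it.

THEOREM 5. *For $1\le q\le p$ there are distributions $P_0$ and $P_1$ satisfying* (1) *and* (2), *with $\tau(t)=8/t^2$, independent scores and eigenvalues $2,1,\ldots,1$, such that*

(i) *their first principal components are orthogonal;*

(ii) *their images under any continuous linear map into $\mathbb R^q$ are within $C(q/p)^{1/3}$ in total variation.*

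The bias bounds for depth estimators at elliptical models use only the fact that each projection of $P$ is within $\varepsilon$ of the same projection of $P_0$. By Theorem 5, this information does not even determine the first component approximately under (1), for fixed $\varepsilon$ and projections of dimension $o(p)$.

## 5. FINITE SAMPLES

THEOREM 6. *Draw $n$ independent curves from* (1) *and replace at most $\varepsilon n$ of them by arbitrary curves, which may depend on the sample. Let $P_n$ be the resulting empirical measure. For $t>0$, with probability at least $1-e^{-t}$,*

$$D(P_n,P_0)\le\varepsilon_n=\varepsilon+C\{(p^2\log p+t)/n\}^{1/2}.$$

*On this event, if* (2) *holds, Theorems* 1 *and* 2 *apply to every minimizer of $\Delta(\theta,P_n)$, with $\varepsilon_n$ in place of $\varepsilon$ in both their hypotheses and their conclusions.*

Components with simple eigenvalues, preceded only by simple eigenvalues, are thus root-$n$ consistent in the absence of contamination. Unlike the bias term, the sampling term depends on $p$, and we do not claim that this dependence is optimal. Nor do we know how to minimize $\Delta$ efficiently.

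## 6. EXAMPLES

Let $\tilde\lambda_j=E(\lambda_jZ_j^2/\sum_l\lambda_lZ_l^2)$. For distinct eigenvalues and $j<p$, Gervini (2008, Theorem 7) shows that the $j$th spherical component has breakdown point at most $\tilde\lambda_j-\tilde\lambda_{j+1}$. For Gaussian scores and $p\geq3$ we have $\tilde\lambda_j\le\lambda_j/\lambda_3$, because the reciprocal of a $\chi_3^2$ variable has mean one. We compare this with Theorem 2 for three sequences, taking $k<p$.

*Polynomial decay.* Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and allow the constants to depend on $\alpha$. Summing the spacings over $k/2\le j\le k$ shows that, at the Gaussian model, one of the first $k$ spherical components has breakdown point $O(k^{-\alpha-1})$. On the other hand, $\kappa_j$ is of order $1/j$ and $V_j$ is of order $j^2$. Theorem 2 gives, for all scores satisfying (2),

$$\angle(\hat\phi_k,\phi_k)\le Ck\varepsilon\qquad\text{whenever}\qquad \varepsilon\le c\,k^{-1}\{\log(ek)\}^{-1/2}.$$

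By Theorem 3, the order $k\varepsilon$ cannot be improved.

*Geometric decay.* Let $\lambda_j=2^{-j}$. At the Gaussian model, the $k$th spherical component has breakdown point $O(2^{-k})$. All $p$ minimum-asymmetry components have error at most $C\varepsilon$ for $\varepsilon\le c$, whatever the value of $p$.

*One dominant component.* Let $\lambda_1=2$, and let the other eigenvalues be distinct points of $[1/2,1]$. Then $\tilde\lambda_1\le4/p$, so the first spherical component has breakdown point at most $4/p$. In contrast, $\angle(\hat\phi_1,\phi_1)\le C\varepsilon$ for $\varepsilon\le c$, again uniformly in $p$.

## APPENDIX

### *Technical details*

*Preliminaries.* Call an affine map $g$ an $\varepsilon$-symmetry of $Z$ if $D(gZ,Z)\le\varepsilon$. The triangle inequality and the contraction property of $D$ give

$$D(g_1g_2Z,Z)\le D(g_1Z,Z)+D(g_2Z,Z). \tag{A1}$$

In Lemmas A1–A5, $Z$ is as in Theorem 4. Given $|Z_1|,\ldots,|Z_p|$, the signs of the $Z_j$ may be taken to be independent and uniform. The canonical vectors are $e_1,\ldots,e_p$.

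LEMMA A1. *For every $u\in\mathbb R^p$, ${\rm pr}(|\langle u,Z\rangle|\ge|u|/4)\ge1/96$.*

*Proof.* Let $|u|=1$. The variable $\sum u_j^21(|Z_j|\ge1)$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$, and on that event $\sum u_j^2Z_j^2\ge1/8$. By the Paley–Zygmund inequality, the square of a sum with independent uniform signs is at least half its mean with probability at least $1/12$. □

LEMMA A2. *There is a constant $K$, depending only on $\tau$, such that ${\rm pr}(|Z_1|>K)\le10^{-3}$ and the following holds. If $|a|=1$, and $\xi$ is a random variable, possibly dependent on $Z$, with $D(Z+\xi a,Z)\le10^{-4}$, then ${\rm pr}(|\xi|>K)\le10^{-3}$.*

*Proof.* Put $\psi(t)=t/(1+t^2)$ and $\chi(t)=t^2/(1+t^2)$. Choose $L\le C$ with $7E\chi(Z_1/L)\le10^{-4}$, and let

$$\mathcal A=\Big\{z:\ \Big|\sum a_j\psi(z_j/L)\Big|\le1,\quad \sum a_j^2\chi(z_j/L)\le1/6\Big\}.$$

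Sign symmetry, the bound $\psi^2\le\chi$ and Markov's inequality give ${\rm pr}(Z\notin\mathcal A)\le10^{-4}$. The complement of $\mathcal A$ is a union of three sets $\{f>t\}$ with $f\in\mathcal F$. Hence ${\rm pr}(Z+\xi a\notin\mathcal A)\le4\times10^{-4}$.

For $t\ne t'$,

$$\frac{\psi(t')-\psi(t)}{t'-t}=\frac{1-tt'}{(1+t^2)(1+t'^2)}\ge1-\frac32\{\chi(t)+\chi(t')\}.$$

If $z$ and $z+\xi a$ both lie in $\mathcal A$, the values of $\sum a_j\psi(z_j/L)$ at these two points therefore differ by at least $|\xi|/(2L)$. They also differ by at most $2$. Thus $|\xi|\le4L$, and any sufficiently large $K\ge4L$ will do. □

Until the end of the proof of Theorem 4, let $r=I-2ab^{\rm T}$ be an $\varepsilon$-symmetry, with $\varepsilon\le c$, normalized by $|a|=1$. Since $rZ=Z-2\langle b,Z\rangle a$, Lemma A2 gives ${\rm pr}(|\langle b,Z\rangle|>K)\le10^{-3}$.

A word is a product $g$ of signed permutations and copies of $r$. Its length $|g|$ is the number of copies of $r$. Put $N=\lfloor1/(2000\varepsilon)\rfloor$. If $|g|\le2N$, then $g$ is a $10^{-3}$-symmetry by (A1). Hence, for $u\in\{b,e_1,\ldots,e_p\}$,

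$${\rm pr}(|\langle g^{\rm T}u,Z\rangle|>K)\le0.002,\qquad |g^{\rm T}u|\le4K, \tag{A2}$$

where the second bound follows from the first and Lemma A1. In particular $1\le|b|\le4K$.

LEMMA A3. *For a pair $\{j,l\}$, put $b'=b-b_je_j-b_le_l$. There is a number $\rho_{jl}\ge0$, with $\rho_{jl}|b'|\le C$, such that the map $x(z)=(z_j,z_l,\rho_{jl}\langle b',z\rangle)^{\rm T}$ has the following properties.*

(i) ${\rm pr}\{|x(Z)|>C\}\le0.004$.

(ii) *We have $\langle b,z\rangle=\langle B,x(z)\rangle$ and $x(rz)=\Gamma x(z)$. Here $\Gamma=I-2AB^{\rm T}$, $A=x(a)$, and $B=(b_j,b_l,B_3)^{\rm T}$ with $B_3\ge0$. Both $|A|$ and $|B|$ lie in $[c,C]$.*

(iii) $|A\wedge B|\le C\varepsilon$.

*Proof.* Suppose that $b'\ne0$, and put $n=b'/|b'|$. Use only words whose signed permutations act on coordinates $j$ and $l$. Their transposes preserve the span of $e_j$, $e_l$ and $n$. Let

$$h=\max\big\{|\langle g^{\rm T}u,n\rangle|:\ |g|\le N,\ u\in\{e_j,e_l,b\}\big\}.$$

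Then $|b'|\le h\le4K$. For a maximizing pair $(g_0,u_0)$,

$$\pm hn=g_0^{\rm T}u_0-\alpha_1e_j-\alpha_2e_l,\qquad|\alpha_1|,|\alpha_2|\le4K. \tag{A3}$$

Take $\rho_{jl}=h/|b'|$ and $B_3=1/\rho_{jl}$ for the moment. Part (i) follows from (A2) and (A3). Part (ii) is immediate, the lower bounds on the norms following from $\langle A,B\rangle=1$.

Consider the matrix of $g^{\rm T}$ in the basis $(e_j,e_l,hn)$, for $|g|\le N$. Its first two columns are bounded, by (A2) and the definition of $h$. The first two entries of its third column are bounded, by (A3) and (A2) applied to $g_0g$. Its determinant is $\pm1$. Its remaining entry is therefore, up to sign, the leading $2\times2$ minor of the matrix for $g^{-1}$, and so is bounded too. Consequently the matrices $\Gamma_g$ defined by $x(gz)=\Gamma_gx(z)$ have operator norm at most some $K_1\in[1,C]$ for $|g|\le N$.

In the manner of Rota & Strang (1960), define a norm on $\mathbb R^3$ by

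$$\|x\|_*=\max_{|g|\le N}K_1^{-|g|/N}|\Gamma_gx| .$$

It satisfies $|x|\le\|x\|_*\le K_1|x|$ and is invariant under signed permutations of the first two coordinates. Moreover,

$$\|\Gamma x\|_*\le K_1^{1/N}\|x\|_* .$$

Indeed, the terms with $|g|<N$ in $\|\Gamma x\|_*$ are bounded using the word $gr$. Those with $|g|=N$ are at most $|\Gamma x|\le K_1^{1/N}\|x\|_*$.

Let $J=\int xx^{\rm T}dx$, the integral being over the unit ball of this norm. By invariance, $J={\rm diag}(J_1,J_1,J_3)$, and $J_1/J_3\in[c,C]$. Since $|\det\Gamma|=1$, a change of variables gives $\Gamma J\Gamma^{\rm T}\le K_1^{5/N}J$ in the positive semidefinite order.

Now multiply $\rho_{jl}$ by $(J_1/J_3)^{1/2}$. This preserves (i) and (ii), and makes the operator norm of $\Gamma$ at most $K_1^{5/(2N)}=1+O(\varepsilon)$. The operator norm of a reflection of obliquity $t$ is $t+(1+t^2)^{1/2}$, so (iii) follows.

If $b'=0$, take $\rho_{jl}=B_3=0$. The same argument applies in the plane of $e_j$ and $e_l$, where $J$ is a multiple of the identity. □

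Put $d_{jl}=b_ja_l-b_la_j$ and $w_j=|a_j|+|b_j|$, so that $\sum w_j^2\le C$. With $x(z)$ as in Lemma A3, define

$$f_{jl}(z)=\frac{\langle b,z\rangle(b_jz_l-b_lz_j)}{1+|x(z)|^2}.$$

The weight is that of the Cauchy M-estimator of scatter (Kent & Tyler, 1991), here applied to three coordinates at a time.

LEMMA A4. *We have $Ef_{jl}(Z)=0$ and $Ef_{jl}(rZ)=m_{jl}d_{jl}+O(\varepsilon w_jw_l)$, where $m_{jl}\ge c$.*

*Proof.* Write $x=x(Z)$ and $Q=1+|x|^2$. The distribution of $x$ is invariant under signed permutations of its first two coordinates. Hence

$$E(xx^{\rm T}/Q)={\rm diag}(m,m,m') \tag{A4}$$

for some $m$ and $m'$, and the first claim follows. The second is trivial if $\beta=(b_j^2+b_l^2)^{1/2}$ is zero, so suppose that $\beta>0$.

*Step* 1. *Change of coordinates.* Consider the orthonormal vectors

$$n_1=(\sin\sigma\cos\vartheta,\ \sin\sigma\sin\vartheta,\ \cos\sigma),\qquad n_2=(-\sin\vartheta,\ \cos\vartheta,\ 0),$$
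$$n_3=(\cos\sigma\cos\vartheta,\ \cos\sigma\sin\vartheta,\ -\sin\sigma),$$

with $\sigma\in(0,\pi/2]$ and $\vartheta$ chosen so that $B=|B|n_1$. Put $y_i=\langle n_i,x\rangle$, and write $|B|A=n_1+t_2n_2+t_3n_3$. Then

$$\beta=|B|\sin\sigma,\qquad t_2=|B|d_{jl}/\beta,\qquad t_2^2+t_3^2=|A\wedge B|^2\le C\varepsilon^2.$$

Also $|t_3|=|B||\langle A,n_3\rangle|\le C(w_j+w_l)$ and $\sigma\le C(w_j+w_l)$. With $F(y)=y_1y_2/(1+|y|^2)$, we have

$$Ef_{jl}(rZ)=|B|\beta\,\Psi(t_2,t_3,\sigma,\vartheta),\qquad \Psi=EF(-y_1,\ y_2-2t_2y_1,\ y_3-2t_3y_1).$$

Regard the four arguments of $\Psi$ as free, with the distribution of $x$ held fixed. The derivatives of $F$ of order $i$ are $O\{(1+|y|)^{-i}\}$. The argument of $F$ is the image of $x$ under a smoothly varying matrix with bounded inverse. Hence the derivatives of $\Psi$ up to order three are bounded by an absolute constant for $|t_2|,|t_3|\le1$. In particular,

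$$\Psi(t_2,t_3,\sigma,\vartheta)=\Psi(0,t_3,\sigma,\vartheta)+t_2\{2\nu+O(\varepsilon)\},\qquad \nu=E\{y_1^2(Q-2y_2^2)/Q^2\}. \tag{A5}$$

*Step* 2. *The remainder.* The function $\Psi_0(t_3,\sigma,\vartheta)=\Psi(0,t_3,\sigma,\vartheta)$ has three properties.

(a) It vanishes when $t_3=0$, by (A4).

(b) Its derivative in $t_3$ vanishes when $t_3=\sigma=0$. That derivative is $-4E(y_1^2y_2y_3/Q^2)$. At $\sigma=0$ we have $y_1=x_3$, and $(y_3,y_2)$ is a rotation of $(x_1,x_2)$. The second-moment matrix of $(x_1,x_2)$ with weight $x_3^2/Q^2$ is a multiple of the identity.

(c) It vanishes when $\vartheta$ is a multiple of $\pi/2$. In that case $y_2$ is $\pm x_1$ or $\pm x_2$, and changing its sign leaves $y_1$ and $y_3$ fixed.

Properties (a) and (b) hold for all $\vartheta$, so $|\partial\Psi_0/\partial\vartheta|\le C|t_3|(|t_3|+\sigma)$. Integrating from the nearest multiple of $\pi/2$, and using $\beta\min(|\sin\vartheta|,|\cos\vartheta|)=\min(|b_j|,|b_l|)$, we obtain

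$$\beta|\Psi_0|\le C|t_3|(|t_3|+\sigma)\min(|b_j|,|b_l|)\le C\varepsilon(w_j+w_l)\min(w_j,w_l)\le C\varepsilon w_jw_l.$$

By (A5), the lemma holds with $m_{jl}=|B|^2\{2\nu+O(\varepsilon)\}$, provided that $\nu\ge c$.

*Step* 3. *Positivity.* Let $\nu_0=E(y_1^2/Q^2)$. Since $y_1=\langle b,Z\rangle/|B|$ and $1/96>0.004$, Lemmas A1 and A3(i) give $\nu_0\ge c$. Now

$$\nu\ge\nu_0+E\{y_1^2(y_3^2-y_2^2)/Q^2\}.$$

The last term vanishes at $\sigma=0$, as in (b), and has a bounded derivative in $\sigma$. Thus $\nu\ge\nu_0/2$ if $\sigma\le\sigma_0$, for a positive constant $\sigma_0$ depending only on $\tau$.

Suppose that $\sigma>\sigma_0$. The function $y_1y_3/Q$ is bounded by $1/2$ and belongs to $\mathcal F$, so $r$ changes its mean by at most $\varepsilon$. But $r$ also reverses its sign, up to a uniform error $O(\varepsilon)$. Hence, by (A4),

$$(m-m')\sin\sigma\cos\sigma=E(y_1y_3/Q)=O(\varepsilon).$$

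It follows that $E\{(y_2^2-y_1^2)/Q\}=(m-m')\cos^2\sigma=O(\varepsilon)$. Therefore

$$\nu=\frac12E\Big\{\frac{(y_1^2+y_2^2)Q-4y_1^2y_2^2}{Q^2}\Big\}-\frac12E\Big(\frac{y_2^2-y_1^2}{Q}\Big)\ge\frac{\nu_0}2-C\varepsilon,$$

where we used $Q\ge1+y_1^2+y_2^2$. This is at least $c$ for small $\varepsilon$. □

Let $S=\sum_{j<l}d_{jl}f_{jl}$, which belongs to $\mathcal F$, and let $\delta=|a\wedge b|$. Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The idea that bounded odd functions of sign-symmetric coordinates concentrate without moment assumptions is used by Novikov et al. (2023). Here the terms are also coupled through $\langle b,Z\rangle$.

LEMMA A5. *Both $\|S(Z)\|_{\psi_2}$ and $\|S(rZ)\|_{\psi_2}$ are at most $C\delta$.*

*Proof.* Since $d_{jl}=-d_{lj}$, we have $S=\sum_jb_jS_j$, where

$$S_j(z)=\sum_{l\ne j}d_{jl}\frac{\langle b,z\rangle z_l}{1+|x(z)|^2}$$

and the map $x$ in the $l$th term is that of the pair $\{j,l\}$. Put $\delta_j^2=\sum_ld_{jl}^2$. Then $\sum|b_j|\delta_j\le C\delta$, so it suffices to bound the norms of $S_j(Z)$ and $S_j(rZ)$ by $C\delta_j$.

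Fix $j$, and let $W=\sum_{i\ne j}b_iZ_i$. The $l$th term of either sum has the form $d_{jl}G_l(Z_j,Z_l,W)$, where

$$G_l(z_1,z_2,v)=G(\Gamma^\iota x),\qquad x=\big(z_1,\ z_2,\ \rho_{jl}(v-b_lz_2)\big)^{\rm T},\qquad G(x)=\frac{\langle B,x\rangle x_2}{1+|x|^2}.$$

Here $\iota=0$ for $S_j(Z)$ and $\iota=1$ for $S_j(rZ)$. The functions $G_l$ are bounded by $C$.

Put $\eta_l=w_l+\min(1,\rho_{jl}|b_l|)$. From $\rho_{jl}|b'|\le C$ and $b_l^2+|b'|^2=\sum_{i\ne j}b_i^2$ we get

$$\min(1,\rho_{jl}|b_l|)^2\le Cb_l^2\Big/\sum_{i\ne j}b_i^2,$$

with $0/0=0$. Hence $\sum_l\eta_l^2\le C$. We claim that

$$|G_l(z_1,z_2,v)+G_l(z_1,-z_2,v)|\le C\eta_l. \tag{A6}$$

This is trivial unless $\eta_l$ is small. In that case $\Gamma^\iota x$ is the image of $(z_1,z_2,\rho_{jl}v)^{\rm T}$ under a matrix with bounded inverse. Replace $A_2$, $B_2$ and the coefficient $\rho_{jl}b_l$ by zero. This changes that matrix, and the vector $B$ in $G$, by $O(\eta_l)$. Because $|\nabla G(x)|\le C/|x|$, it changes $G_l$ by $O(\eta_l)$, uniformly. The modified function is odd in $z_2$, which proves (A6).

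Now condition on $Z_j$ and on all the $|Z_l|$. Let $\xi_l$ be the independent uniform signs of the $Z_l$, $l\neq j$, and put

$$o_l(v)=\{G_l(Z_j,|Z_l|,v)-G_l(Z_j,-|Z_l|,v)\}/2.$$

By (A6) and the Cauchy–Schwarz inequality, the sum under study is at most

$$C\delta_j+\sup_v\Big|\sum_{l\ne j}d_{jl}\xi_lo_l(v)\Big| \tag{A7}$$

in absolute value.

Each $o_l$ is a bounded rational function of degree at most four, so its total variation is at most $C$. We can therefore write $o_l(v)=CE'\{U_l1(T_l\le v)\}$, for auxiliary random variables $U_l\in[-1,1]$ and $T_l\in[-\infty,\infty)$ independent of the signs. Given these variables, order the terms by $T_l$. The supremum of $|\sum_l d_{jl}\xi_lU_l1(T_l\le v)|$ is then at most the largest absolute partial sum. By the inequalities of Lévy and Hoeffding, it exceeds $t$ with probability at most $4\exp\{-t^2/(2\delta_j^2)\}$. Jensen's inequality now bounds the sub-Gaussian norm of (A7) by $C\delta_j$, conditionally and hence unconditionally. □

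*Proof of Theorem* 4. The first bound follows from Lemma A3(iii), since $|d_{jl}|\le|A\wedge B|$. For the second, we may assume that $\delta>0$. Lemma A4 and the Cauchy–Schwarz inequality give

$$ES(rZ)-ES(Z)\ge c\delta^2-C\varepsilon\sum_{j<l}|d_{jl}|w_jw_l\ge c\delta^2-C\varepsilon\delta.$$

On the other hand, $S\in\mathcal F$, so Lemma A5 gives

$$ES(rZ)-ES(Z)\le\int_{-\infty}^\infty\min\{\varepsilon,\ C\exp(-ct^2/\delta^2)\}\,dt\le C\delta\,\omega(\varepsilon).$$

Hence $\delta\le C\omega(\varepsilon)$. □

*Proof of Theorem* 1. By (3) and the contraction property, each $g_{\hat\theta,s}$ is a $5\varepsilon$-symmetry of $X$. Write $\omega=\omega(\varepsilon)$.

*Step* 1. *The span and the centre.* Let $\mathcal M$ and $\hat{\mathcal M}$ be the $p$-dimensional affine spaces of the true and estimated frames. Suppose that they differ. Then some continuous affine functional vanishes on $\hat{\mathcal M}$ but not on all of $\mathcal M$.

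This functional is nonzero at $X$ with probability at least $1/4$. That is clear if it is constant on $\mathcal M$. Otherwise it involves some $Z_j$, and when $Z_j\ne0$ it can vanish for at most one sign of $Z_j$. However, it always vanishes at $g_{\hat\theta,I}(X)$, and its square belongs to $\mathcal F$. This is impossible for $5\varepsilon<1/4$, so $\hat{\mathcal M}=\mathcal M$.

In the true score coordinates, $g_{\hat\theta,s}$ is the map $z\mapsto v+M^{-1}sM(z-v)$, where

$$v=z(\hat\mu),\qquad M_{ij}=O_{ij}(\lambda_j/\hat\lambda_i)^{1/2},\qquad O_{ij}=\langle\hat\phi_i,\phi_j\rangle .$$

The matrix $(O_{ij})$ is orthogonal. Taking $s=-I$ and using the symmetry of $Z$, we see that translation by $2v$ is a $5\varepsilon$-symmetry. Repeat it $\lfloor10^{-4}/(5\varepsilon)\rfloor$ times and apply Lemma A2. This gives $|v|\le C\varepsilon$, which proves (i).

*Step* 2. *Removing the centre.* Let $Z^*=Z-Z'$, where $Z'$ is an independent copy of $Z$. Its distribution is invariant under signed permutations. Also ${\rm pr}(|Z_1^*|\ge1)\ge1/4$ and ${\rm pr}(|Z_1^*|>t)\le2\tau(t/2)$, so Theorem 4 applies to $Z^*$. Transforming one copy at a time, conditionally on the other, shows that every $M^{-1}sM$ is a $10\varepsilon$-symmetry of $Z^*$.

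*Step* 3. *Systems of reflections.* Let $R$ be an invertible matrix such that $R^{-1}sR$ is a $20\varepsilon$-symmetry of $Z^*$ for every signed permutation $s$. Put $a_i=R^{-1}e_i$ and $b_i=R^{\rm T}e_i$. Theorem 4, applied with $s=I-2e_ie_i^{\rm T}$, gives

$$1\le|a_i||b_i|\le1+C\omega^2.$$

For $i\ne l$, take $s=I-(e_i+e_l)(e_i+e_l)^{\rm T}$. The corresponding reflection has $a=a_i+a_l$ and $b=(b_i+b_l)/2$. Since $\langle b,a_i\rangle=\langle b,a_l\rangle=1/2$,

$$\tfrac12\big||a_i|^2-|a_l|^2\big|=\big|\langle a,a_i\rangle\langle b,a_l\rangle-\langle a,a_l\rangle\langle b,a_i\rangle\big|\le|a\wedge b||a_i||a_l|\le C\omega|a_i||a_l|.$$

Hence there is $\rho>0$ such that, uniformly in $i$,

$$|a_i|=\rho\{1+O(\omega)\},\qquad|b_i|=\rho^{-1}\{1+O(\omega)\}. \tag{A8}$$

If in addition $\rho=1+O(\omega)$, then

$$|a_i-b_i|^2=(|a_i|-|b_i|)^2+2(|a_i||b_i|-1)\le C\omega^2. \tag{A9}$$

*Step* 4. *Rows and columns.* Scale the $\hat\lambda_i$ so that $M$ and $M^{-1}$ have the same Frobenius norm. Its square $\Lambda$ is then at least $p$.

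Apply Step 3 with $R=M$. We have $\sum|a_i|^2=\sum|b_i|^2=\Lambda$, so (A8) forces $\rho=1+O(\omega)$. By (A9), every row of $M-M^{-\rm T}$ has norm at most $C\omega$.

Next fix $g=M^{-1}sM$ and apply Step 3 with $R=g^{-1}$, as (A1) allows. Now $a_i=ge_i$ and $b_i=g^{-\rm T}e_i$. Since $|\det g|=1$, Hadamard's inequality gives $\prod|a_i|\ge1$ and $\prod|b_i|\ge1$. Again $\rho=1+O(\omega)$, and (A9) becomes

$$|ge_i|^2+|g^{-\rm T}e_i|^2\le2+C\omega^2.$$

Average this inequality over $s$. For any matrix $H$, the average of $s^{\rm T}Hs$ is $p^{-1}{\rm tr}(H)I$. We obtain

$$(\Lambda/p)\big(|Me_i|^2+|M^{-\rm T}e_i|^2\big)\le2+C\omega^2.$$

As $\Lambda\ge p$ and $\langle Me_i,M^{-\rm T}e_i\rangle=1$, every column of $M-M^{-\rm T}$ has norm at most $C\omega$.

The $(i,j)$ entry of $M-M^{-\rm T}$ has absolute value $|O_{ij}|\kappa(\hat\lambda_i,\lambda_j)$, so the row and column bounds are (4). □

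*Proof of Theorem* 2. The function $\omega$ is increasing on $(0,1]$. For $t\in(0,1]$,

$$\omega(t\gamma_j/\ell_j)\le\gamma_j\,t\{2+\log(1/t)\}^{1/2}. \tag{A10}$$

Let $\delta_0^2$ be the bound in (4). By (A10), the constant in (5) can be chosen so that $\delta_0\le\gamma_j/100$ for all $j\le k$.

*Step* 1. *Matching the components.* The rows and columns of $(O_{ij})$ have norm one. By (4), each $\hat\lambda_i$ therefore satisfies $\kappa(\hat\lambda_i,\lambda_j)\le\delta_0$ for some $j$, and each $\lambda_j$ does so for some $i$.

Suppose that $\kappa(\hat\lambda_i,\lambda_j)\le\delta_0$ with $j\le k$. Since $\kappa(x,y)=2\sinh\{|\log(x/y)|/2\}$, we have $|\log(\hat\lambda_i/\lambda_j)|\le\delta_0$. Moreover, for $l\ne j$,

$$\kappa(\hat\lambda_i,\lambda_l)\ge(1-\delta_0/2)\kappa(\lambda_j,\lambda_l)-\delta_0\ge\kappa_j/2.$$

Then (4) gives $1-O_{ij}^2\le4\delta_0^2/\kappa_j^2<1/2$. For a given $j$, this can hold for only one $i$.

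Thus each interval $\{x:\kappa(x,\lambda_j)\le\delta_0\}$ with $j\le k$ contains exactly one $\hat\lambda_i$. The remaining estimated eigenvalues are close to eigenvalues $\lambda_l$ with $l>k$, and so lie below these intervals. It follows that $i=j$. This proves the eigenvalue bound. It also shows that $\zeta=\angle(\hat\phi_j,\phi_j)$ satisfies

$$\zeta\kappa_j\le\pi\delta_0\le\gamma_j/4,$$

and in particular $\zeta\le1/4$. We may assume that $\zeta>0$.

*Step* 2. *The bound involving $V_j$.* Let $u=\sum u_l\phi_l$ be a unit vector. In score coordinates, the orthogonal reflection that reverses $u$ has $a_l=\lambda_l^{-1/2}u_l$ and $b_l=\lambda_l^{1/2}u_l$. Hence

$$|a_jb_l-a_lb_j|=|u_ju_l|\,\kappa(\lambda_j,\lambda_l). \tag{A11}$$

For $u=\hat\phi_j$, this reflection $\hat r$ is a $10\varepsilon$-symmetry of $Z^*$. The first bound of Theorem 4 gives $\cos^2\zeta\sin^2\zeta\le C\varepsilon^2V_j$, so $\zeta\le C\varepsilon V_j^{1/2}$.

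*Step* 3. *The bound involving $\ell_j$.* Let $r$ be the reflection that reverses $\phi_j$, which is an exact symmetry of $Z^*$. For a positive integer $m$, the word $(\hat rr)^mr$ is a $10m\varepsilon$-symmetry. On the curves it is the orthogonal reflection that reverses a unit vector making an angle $m\zeta$ with $\phi_j$.

Choose $m=\lceil\gamma_j/(4\zeta\kappa_j)\rceil$. Then $\gamma_j/4\le m\zeta\kappa_j\le\gamma_j/2$, and so $m\zeta\le1/2$. By (A11), the obliquity of the word is at least

$$\kappa_j\cos(m\zeta)\sin(m\zeta)\ge\gamma_j/5.$$

By Theorem 4, either $10m\varepsilon>c$ or $\omega(10m\varepsilon)\ge c\gamma_j$. In both cases $m\varepsilon\ge c\gamma_j/\ell_j$, by (A10). Therefore $\zeta\le\gamma_j/(2m\kappa_j)\le C\varepsilon\ell_j/\kappa_j$. □

*Proof of Theorem* 3. Choose $l$ with $\kappa(\lambda_j,\lambda_l)=\kappa_j$. Obtain $P_1$ by rotating $\phi_j$ and $\phi_l$ in their plane through the angle $t\in(0,\pi/2]$ with $\sin t=\min(1,2\varepsilon/\kappa_j)$. The Kullback–Leibler divergence is $\kappa_j^2\sin^2t/2$, so Pinsker's inequality bounds the total variation distance by $\varepsilon$.

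The measure $(1-\varepsilon)\max(P_0,P_1)$ then has mass at most one. Any probability measure $P$ above it is an $\varepsilon$-contamination of both distributions. An estimate must make an angle of at least $t/2\ge\min(\varepsilon/\kappa_j,\pi/4)$ with one of the two components. If $\varepsilon\ge\kappa_j/2$, then $t/2=\pi/4$.

For the centre, use instead the translation by $2\varepsilon\lambda_1^{1/2}\phi_1$, whose divergence is $2\varepsilon^2$. □

*Proof of Theorem* 5. Put $\eta=(q/p)^{1/3}$. Let $Z_j=2(1+\xi_j/\eta)^{1/2}G_j$, where the $G_j$ are standard normal, the $\xi_j$ are Bernoulli with mean $\eta$, and all are independent. Then ${\rm pr}(|Z_1|\ge1)>1/2$ and $EZ_1^2=8$, so (2) holds.

Identify $\phi_j$ with $e_j$, and take $\mu=0$ and eigenvalues $2,1,\ldots,1$. Put

$$w=(p-1)^{-1/2}(0,1,\ldots,1)^{\rm T},\qquad n=2^{-1/2}(e_1-w),\qquad r=I-2nn^{\rm T}.$$

Let $P_0$ and $P_1$ be the distributions of $X$ and $rX$. Their first components are $e_1$ and $w$, which are orthogonal.

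Given the $\xi_j$, and on the event $\xi_1=0$, the vector $X/2$ is normal with covariance matrix $2I+H\ge I$, where

$$H={\rm diag}(0,\ \xi_2/\eta-1,\ \ldots,\ \xi_p/\eta-1).$$

It suffices to consider projections $U^{\rm T}X$, where $U$ has at most $q$ orthonormal columns. The conditional covariance matrices of $U^{\rm T}X/2$ and $U^{\rm T}rX/2$ differ by $U^{\rm T}(rHr-H)U$. The Frobenius norm of this difference is at most $4|U^{\rm T}Hn|+4|n^{\rm T}Hn|$.

The entries of $H$ are independent and centred, with variances at most $1/\eta$. Hence

$$E|U^{\rm T}Hn|^2\le\frac{q}{\eta(p-1)},\qquad E(n^{\rm T}Hn)^2\le\frac1{\eta(p-1)}.$$

For centred normal distributions with covariance matrices at least $I$, Pinsker's inequality bounds the total variation distance by the Frobenius distance between the matrices. The distance in (ii) is therefore at most $\eta+C\{q/(\eta p)\}^{1/2}\le C\eta$. □

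*Proof of Theorem* 6. Replacing $\varepsilon n$ curves moves the empirical measure by at most $\varepsilon$ in $D$. The original curves lie in a $p$-dimensional affine space. On that space, after clearing denominators, each set $\{f>t\}$ is described by one polynomial inequality. The polynomial has $O(p^2)$ real parameters and degree $O(p^2)$ in them.

A class described by one inequality of degree $d$ in $m$ parameters has Vapnik–Chervonenkis dimension at most $2m\log_2(8ed)$ (Goldberg & Jerrum, 1995, Theorem 2.2). Here this is $O(p^2\log p)$. For a class of dimension $V$, the expected supremum of the empirical deviations is at most $C(V/n)^{1/2}$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality gives the stated probability. Every minimizer then satisfies (3) with $\varepsilon_n$ in place of $\varepsilon$. □
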